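# Tensor Rank Testing in Hamming Distance: Order-Free Guarantees for CP Rank and Testability of Partition Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank tensors serve as hypothesis classes in latent-variable modeling, multiway regression and the theory of arithmetic networks. Before fitting such a model, one would like to check from a few entries whether it is adequate. In the Hamming model of property testing, this task is understood for matrices and for tensors of rank one, and Jin, Kwan, Sauermann and Wang asked about higher ranks. We show that, over every field, CP rank at most $r$ can be tested with $\mathrm{poly}(r/\varepsilon)$ nonadaptive entry queries, *independently of both the order and the side lengths*. The result holds under any product distribution and needs no boundedness, incoherence or identifiability assumption. The proof groups the rank-one terms into clusters, each a product function times a function of a sparse set of coordinates, and shows that distinct clusters rarely cancel. At every fixed order, over the real, complex or a finite field, we also estimate the distance to partition, slice, Tucker or tensor-train rank at most $r$ with polynomially many queries. Finally, testing any of these four ranks at order $N$ can require $\Omega(N)$ queries.

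## 1 Introduction

A tensor of order $N$ is a function of $N$ discrete variables. It has CP rank at most $r$ if it is a sum of $r$ products of univariate functions. This class contains mixtures of product distributions, sparse polynomials, Fourier-sparse functions and shallow convolutional arithmetic circuits (Cohen et al. 2016). A basic model-selection question is whether a function available through queries has such a representation, or whether an $\varepsilon$ fraction of its values must be changed to obtain one.

One approach is to *learn* a representation and validate it (Beimel et al. 2000; Bhargava et al. 2021). Its cost grows with the order and the side lengths. A second approach is to *test local identities*, which succeeds for matrices and for rank one. Jin et al. (2025, Section 1.1.4), who gave a tester for partition rank one, asked for testers at higher partition rank and for other notions of tensor rank. They noted that their argument does not appear to generalize.

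For CP rank, the main difficulty is that the rank-one terms cannot in general be isolated. The decomposition need not be unique, and a combination of visibly different terms can vanish on all but an exponentially small fraction of the domain. We therefore isolate *clusters* of terms. Within a cluster, the terms differ only on a sparse set of coordinates. After the modes are hashed into blocks, this sparsity lets us replace the unknown terms by surrogates that are computable from a few queries and are still close to rank one.

Our contributions are the following.

- *Order-Free Testing of CP Rank.* Over every field, $\mathrm{poly}(r/\varepsilon)$ queries suffice. The tester tolerates an inverse-polynomial fraction of arbitrary corruptions and gives approximate query access to a decomposition (Theorem 5).
- *A Non-Cancellation Inequality.* Well-separated groups of product functions cannot nearly cancel, with bounds polynomial in the number of terms (Proposition 4).
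- *Testability of Partition Rank.* At fixed order, the distance to partition, slice, Tucker, tensor-train or CP rank at most $r$ can be estimated with $\mathrm{poly}(r/\varepsilon)$ queries over $\mathbb R$, $\mathbb C$ or a finite field (Theorem 9).
- *Separation of Structures.* Among these five ranks, only CP rank has order-free testers over $\mathbb R$ or $\mathbb C$ (Theorem 10).

### 1.1 Related Work and Distinctions

Three lines of work are closest to ours.

**Rank testing for matrices and fixed-order tensors.** Krauthgamer and Sasson (2003) tested matrix rank with $O(r^2/\varepsilon^2)$ queries, and Balcan et al. (2019) obtained the optimal nonadaptive bound $\tilde\Theta(r^2/\varepsilon)$. Parnas (2026) gave a polynomial-query tester for the binary rank of matrices. The test of Jin et al. (2025) handles partition or slice rank one and rejects with probability at least $(\varepsilon/2)^{2^{N-1}}$. Over a finite alphabet and at fixed order, general hypergraph results give qualitative testability of hereditary properties (Austin and Tao 2010). Hayashi and Yoshida (2017) estimated the Frobenius error of Tucker approximation by sampling.

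*Our results differ in three respects.* They allow every rank, they allow infinite fields with unbounded entries, and for CP rank they remove all dependence on the order. Frobenius guarantees do not imply them, since an arbitrarily small perturbation can make a tensor far from low rank in Hamming distance.

**Rank-one testing at arbitrary order.** Dinur and Golubev (2019) tested whether a $\pm1$ tensor has rank one, and Bogdanov and Prakriya (2021) treated values in any abelian group. We use the multiplicative form of the *diamond test*, proposed by Dinur and Golubev and analyzed for two-valued functions by Westover et al. (2024). Our functions can vanish, so they are not group-valued. We give a separate analysis, with polynomial rather than linear soundness.

**Testing concise representations.** Random partitions of variables underlie junta testing (Fischer et al. 2004) and testing by implicit learning (Diakonikolas et al. 2007). Fourier sparsity was tested by Gopalan et al. (2011). Monomials and characters have factors drawn from a fixed list, whereas our factors are arbitrary. We also use the idea of reconstructing labels from a guessed labeled sample (Goldreich et al. 1998; Barak et al. 2011). Our lower bounds follow the communication method of Blais et al. (2012). Related bounds are known for branching programs (Brody et al. 2011) and variable partitions (Bogdanov and Wang 2020).

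**Organization.** Section 2 describes the cluster structure. Section 3 gives the tester, and Section 4 states its guarantees. Section 5 treats the other ranks, and Section 6 lists open questions. All proofs are in the supplement following the references.

## 2 Structured Representation of Low-Rank Tensors

### 2.1 Problem Formulation

Let $\mathbb F$ be a field, let $\Omega=\Omega_1\times\cdots\times\Omega_N$ be finite, and let $\mu=\mu_1\times\cdots\times\mu_N$ be a product distribution. A tester may sample from $\mu$ and query exact values of $f:\Omega\to\mathbb F$. Distance is
$$\operatorname{dist}(f,g)=\Pr_{x\sim\mu}[f(x)\ne g(x)].$$
We write $x_Sy$ for the point equal to $x$ on $S\subseteq[N]$ and to $y$ elsewhere. The *flattening at $S$* is the matrix of $f$ with rows indexed by $x_S$ and columns by $x_{S^c}$. A *product function* has the form $\prod_i a_i(x_i)$, and may be zero. Throughout, $r\ge1$ and $0<\varepsilon\le1/2$.

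**Definition 1 (Tensor ranks).** The tensor $f$ has

- *CP rank* at most $r$, written $f\in\mathrm{CP}_r$, if it is a sum of $r$ product functions;
- *partition rank* at most $r$ if it is a sum of $r$ functions $g(x_S)g'(x_{S^c})$, where $\emptyset\ne S\ne[N]$ may vary between terms;
- *slice rank* at most $r$ if the same holds with $|S|=1$ in every term;
- *Tucker rank* at most $r$ if every flattening at $\{i\}$ has rank at most $r$;
- *tensor-train rank* at most $r$ if every flattening at $\{1,\dots,i\}$ has rank at most $r$.

### 2.2 Product Cores and Sparse Corrections

Fix at most $r$ product functions $t_j(x)=\prod_i a_{ji}(x_i)$. Let $\Omega_i^*$ be the set of symbols at which no $a_{ji}$ vanishes.

**Definition 2 (Separation and clusters).** A pair $u,v\in\Omega_i$ *separates* $j$ and $k$ if $u,v\in\Omega_i^*$ and
$$a_{ji}(u)/a_{ki}(u)\ne a_{ji}(v)/a_{ki}(v).$$
Let $d_i(j,k)$ be the probability of this event for independent $u,v\sim\mu_i$, and put $d(j,k)=\sum_i d_i(j,k)$. The *clusters at scale $D$* are the connected components of the graph joining $j,k$ when $d(j,k)\le D$. For a cluster $c$, put $f_c=\sum_{j\in c}t_j$.

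**Lemma 3 (Structure within a cluster).** *Suppose each $t_j$ is nonzero with probability at least $e^{-D}$. There are sets $E_i\subseteq\Omega_i$ of exceptional symbols, with $\sum_i\mu_i(E_i)\le3rD$, such that every cluster satisfies*
$$f_c(x)=P_c(x)\,R_c(e(x)).\tag{1}$$
*Here $P_c$ is a nowhere-zero product function, $R_c$ is some function, and $e(x)_i$ equals $x_i$ if $x_i\in E_i$ and a blank symbol $*$ otherwise.*

The core $P_c$ may depend on every mode. The correction $R_c$ sees at most $3rD$ nonblank coordinates on average, although their positions vary with $x$.

### 2.3 Non-Cancellation Between Clusters

**Proposition 4 (Non-cancellation).** *Let $D\ge192r^5$, and let $c$ be a set of indices such that $d(j,k)\ge D/2$ whenever $j\in c$ and $k\notin c$. For all coefficients $\lambda_j\in\mathbb F$,*
$$\Pr\Big[\sum_{j\in c}\lambda_jt_j\ne0\Big]\le\Big(8r\Pr\Big[\sum_j\lambda_jt_j\ne0\Big]\Big)^{1/2}+r^2e^{-D/16}.$$

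**Remark 1 (Why separation is needed).** Let $K$ count the ones among $N$ independent Bernoulli$(1/N)$ bits. The real function $\prod_{l=0}^{r-2}(2^K-2^l)$ is a combination of the $r$ nowhere-zero product functions $2^{jK}$. It is nonzero with probability at most $1/(r-1)!$. Thus no polynomial inequality holds for individual terms.

## 3 The Testing Procedure

The tester searches a family of candidate decompositions built from slices of $f$. The number of parameters of this family depends only on $r$ and $\varepsilon$.

**Decoding.** Let $W\in\mathbb F^{s\times r}$ and $y\in\mathbb F^s$. Each invertible square submatrix $W_{R,J}$ defines a candidate $\alpha\in\mathbb F^r$, supported on $J$, by $W_{R,J}\alpha_J=y_R$. The empty submatrix gives $\alpha=0$. Let $\operatorname{Dec}(W,y)$ be the candidate satisfying the most equations of $W\alpha=y$, with ties broken by a fixed order on the pairs $(R,J)$.

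This rule maximizes the number of satisfied equations over all of $\mathbb F^r$, because any solution of a row basis of a consistent subsystem solves that subsystem. It is also homogeneous:
$$\operatorname{Dec}(W,\lambda y)=\lambda\operatorname{Dec}(W,y).\tag{2}$$

**Candidate terms.** Given a partition $I_1,\dots,I_B$ of $[N]$ and anchor points $z^1,\dots,z^q$, define
$$\phi_b(x)=\big(f(x_{I_b}z^k)\big)_{k\le q}.$$
A parameter $\theta$ consists of matrices $A_{jb}\in\mathbb F^{s\times q}$ and $W_{jb}\in\mathbb F^{s\times r}$ for $j\le r$ and $b\le B$. It has $n=rBs(q+r)$ entries and defines
$$h_j^\theta(x)=\prod_{b=1}^B\operatorname{Dec}\big(W_{jb},A_{jb}\phi_b(x)\big)_j.$$

**Verification.** Every product function $h$ satisfies the diamond identity
$$h(x)h(y)=h(x_Sy)\,h(y_Sx).\tag{3}$$
We say that $\theta$ *fails* on $(x,y,S)$ if $f(x)\ne\sum_jh_j^\theta(x)$ or some $h_j^\theta$ violates (3). A *random triple* consists of independent $x,y\sim\mu$ and an independent uniform $S\subseteq[N]$.

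> **Algorithm 1: CP Rank Tester**
>
> 1. Assign each mode independently and uniformly to one of $I_1,\dots,I_B$.
> 2. Draw independent anchors $z^1,\dots,z^q\sim\mu$.
> 3. Draw $M$ independent random triples. For each, query $f(x)$ and all the vectors $\phi_b$ at $x$, $y$, $x_Sy$ and $y_Sx$.
> 4. If some $\theta$ fails on at most $2\gamma M$ triples, accept and return it. Otherwise reject.

The algorithm makes $Q=M(1+4Bq)$ nonadaptive queries. Each query has marginal distribution $\mu$.

## 4 Guarantees for CP Rank Testing

### 4.1 Choice of Parameters

Let $C_0\ge1$ be the constant in the VC inequality (T1) of Section A. Set
$$\gamma=10^{-7}\Big(\frac{\varepsilon}{2r}\Big)^6,\qquad D=C_1\Big(\frac r\varepsilon\Big)^5,\qquad B=\Big\lceil\frac{10^6r^4D^2}{\gamma^2}\Big\rceil,\qquad\delta=\frac{\gamma}{6rB},$$
$$s=\Big\lceil\frac{4C_0^2r}{\delta^2}\Big\rceil,\qquad q=\Big\lceil\frac{3200r^4B}{\delta^2}\Big\rceil,\qquad M=\Big\lceil\frac{10^4C_0^2V}{\gamma^2}\Big\rceil,$$
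where $V=O(nr^2B\log n)$ is the bound in Lemma 8 below. Both $Q$ and $1/\delta$ are at most a fixed power of $D$. We can therefore fix an absolute constant $C_1\ge192$ so large that
$$e^{-D/16}\le\min\Big\{\frac{\delta}{2r^3},\frac1{100rQ}\Big\}.\tag{4}$$

### 4.2 Order-Free Query Bound

**Theorem 5 (Testing CP rank).** *There is an absolute constant $C$ such that, for every field, order, side lengths and product distribution, Algorithm 1 makes $Q\le(r/\varepsilon)^C$ queries and has the following properties.*

1. *If $\operatorname{dist}(f,\mathrm{CP}_r)\le1/(100Q)$, it accepts with probability at least $0.9$.*
2. *For every $f$, with probability at least $0.99$, it either rejects or returns a $\theta$ for which there are product functions $\tilde t_1,\dots,\tilde t_r$ with*
$$\operatorname{dist}(h_j^\theta,\tilde t_j)\le\frac{\varepsilon}{2r}\ \text{ for all }j,\qquad\operatorname{dist}\Big(f,\sum_j\tilde t_j\Big)\le\varepsilon.$$

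*In particular, it rejects with probability at least $0.99$ when $\operatorname{dist}(f,\mathrm{CP}_r)>\varepsilon$.*

**Components of the Guarantee.** The theorem combines three statements. The first certifies a candidate term, the second shows that good candidates exist, and the third controls the search over candidates.

**Proposition 6 (Rank-one certification).** *Let $0<\eta\le1$. If $h:\Omega\to\mathbb F$ violates (3) on a random triple with probability at most $10^{-6}\eta^6$, then $h$ is within distance $\eta$ of a product function.*

**Proposition 7 (Representation).** *Let $f$ be a sum of at most $r$ product functions, each nonzero with probability at least $e^{-D}$. With probability at least $0.97$ over Steps 1 and 2, there is a $\theta$ such that $\operatorname{dist}(f,\sum_jh_j^\theta)\le\gamma/2$ and each $h_j^\theta$ is within $\gamma/(8r)$ of a product function.*

**Lemma 8 (Capacity).** *For fixed $f$, partition and anchors, the sets $\{(x,y,S):\theta\text{ fails}\}$, indexed by $\theta$, have VC dimension at most $V=O(nr^2B\log n)$.*

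**Remark 2 (Scope).** The exponent $C$ is large and has not been optimized. The error is two-sided. The theorem bounds queries and makes no claim that the search in Step 4 is computationally efficient.

## 5 Testing Other Low-Rank Structures

### 5.1 Distance Estimation at Fixed Order

In a partition-rank decomposition, the factors depend on overlapping sets of modes. Decoding one factor then requires unknown *functions* of fewer variables, where the CP decoder needed only constants. Eliminating these functions from the largest sets downward gives the following result.

**Theorem 9 (Distance estimation).** *Let $\mathbb F$ be $\mathbb R$, $\mathbb C$ or a finite field, and let $N\ge2$. There is a constant $C(N,\mathbb F)$ with the following property. For each rank in Definition 1, the distance from $f$ to rank at most $r$ can be estimated within $\varepsilon$, with probability at least $0.9$, using $(r/\varepsilon)^{C(N,\mathbb F)}$ nonadaptive queries. The bound is independent of the side lengths and of $\mu$.*

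Thus partition rank and slice rank are testable for every $r$. Together with Theorem 5, this answers the question of Jin et al. (2025) affirmatively for testers with two-sided error.

### 5.2 Necessity of Dependence on the Order

**Theorem 10 (Lower bound).** *Suppose $\operatorname{char}\mathbb F\ne2$, all side lengths are $4$, $\mu$ is uniform and $\varepsilon=1/20$. Testing any of the following with success probability $2/3$ requires $\Omega(N)$ queries, even adaptively: Tucker rank at most $2$, tensor-train rank at most $2$, slice rank at most $1$, or partition rank at most $1$.*

## 6 Conclusion

CP rank can be tested in Hamming distance with a number of queries that depends only on the rank and the accuracy. Partition, slice, Tucker and tensor-train rank are testable with polynomially many queries at each fixed order over the real, complex and finite fields. Outside characteristic two, their dependence on the order cannot be removed.

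It remains to determine the optimal exponent in Theorem 5, and whether a polynomial bound is possible with one-sided error. There is also a wide gap between the dependence on $N$ in Theorems 9 and 10.

# Supplementary Material

## A Standard Tools

Say that a predicate has *complexity at most $\kappa$* if it has at most $\kappa$ real variables and is determined by the signs of at most $2^\kappa$ polynomials of degree at most $2^\kappa$. We use the following published results.

**(T1)** For a class of VC dimension at most $v\ge1$ and $m$ independent samples, the expected largest deviation between empirical and true probabilities is at most $C_0\sqrt{v/m}$ (Vershynin 2018, Section 8.3). Hence an empirical risk minimizer has expected excess risk at most $2C_0\sqrt{v/m}$.

**(T2)** Over any field, $m$ polynomials of degree at most $\Delta$ in $n$ variables have at most $\binom{m\Delta+n}{n}\le(m\Delta+1)^n$ zero patterns (Rónyai et al. 2001).

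**(T3)** If the variables of a predicate of complexity $\kappa$ are divided into parameters and inputs, the resulting class has VC dimension $O(\kappa^2)$ (Goldberg and Jerrum 1995).

**(T4)** Applying a bounded number of blocks of real quantifiers to a predicate of complexity $\kappa\ge2$ gives a predicate of complexity $\kappa^{O(1)}$ (Renegar 1992).

**(T5)** Deciding whether $a,b\in\{0,1\}^m$ have a common one requires $\Omega(m)$ bits of randomized communication (Kalyanasundaram and Schnitger 1992).

## B Proofs for Section 2

### B.1 Proof of Lemma 3

The support assumption gives $\prod_i(1-\mu_i(a_{ji}=0))\ge e^{-D}$, so $\sum_i\mu_i(a_{ji}=0)\le D$. Therefore $\sum_i\mu_i(\Omega_i\setminus\Omega_i^*)\le rD$.

Fix a spanning forest of the cluster graph. Call $u,v\in\Omega_i$ *compatible* if both lie in $\Omega_i^*$ and they separate no edge of the forest. For independent $u,v\sim\mu_i$, the probabilities of incompatibility sum over $i$ to at most $2rD+rD$. By averaging, we can choose symbols $v_i$ such that the sets $E_i$ of symbols incompatible with $v_i$ satisfy $\sum_i\mu_i(E_i)\le3rD$.

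For $u\notin E_i$, the nonzero ratio $a_{ji}(u)/a_{ji}(v_i)$ is the same for all $j$ in a cluster $c$. Call it $P_{ci}(u)$, and put $P_{ci}=1$ on $E_i$. Then $a_{ji}/P_{ci}$ is constant outside $E_i$ for each $j\in c$. This gives (1) with $P_c=\prod_iP_{ci}$. ∎

### B.2 An Inequality for Multiplicative Random Walks

Write $\odot$ for the coordinatewise product, $\mathbf 1_c$ for the indicator vector of $c$, and $\langle\lambda,w\rangle=\sum_j\lambda_jw_j$. The next proof uses a dimension-penalized subspace, a device familiar from Harder–Narasimhan filtrations and principal partitions of submodular functions.

**Lemma 11.** *Let $c\subseteq[r]$ and $L=12r(r+1)^2$. Let $\alpha_1,\dots,\alpha_L$ be independent, finitely supported random vectors in $(\mathbb F\setminus\{0\})^r$. Suppose that, for all $l$, $j\in c$ and $k\notin c$, the ratio $\alpha_{lj}/\alpha_{lk}$ takes no value with probability above $1/2$. Then $w=\alpha_1\odot\cdots\odot\alpha_L$ satisfies, for every $\lambda\in\mathbb F^r$,*
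$$\Pr[\langle\lambda,\mathbf 1_c\odot w\rangle\ne0]\le\sqrt{8rp},\qquad p=\Pr[\langle\lambda,w\rangle\ne0].$$

*Proof.* Put $w_l=\alpha_1\odot\cdots\odot\alpha_l$, with $w_0=\mathbf 1$. For a subspace $U\subseteq\mathbb F^r$ and $\tau>0$, define
$$\operatorname{cost}_l(U,\tau)=\Pr[w_l\notin U]+\tau\dim U,\qquad\Phi_l(\tau)=\min_U\operatorname{cost}_l(U,\tau).$$
Then $0\le\Phi_l(\tau)\le r\tau$. Multiplication by $\alpha_{l+1}$ preserves dimension, so
$$\operatorname{cost}_{l+1}(U,\tau)=\mathbb E\,\operatorname{cost}_l(\alpha_{l+1}^{-1}\odot U,\tau).\tag{5}$$
In particular, $\Phi_l(\tau)$ is nondecreasing in $l$.

**Step 1: A small increment.** Fix $\tau_0>0$. Let $\eta=\tau_0/(2r+2)$ and
$$\mathcal T=\{\tau_0+(2m+1)\eta:0\le m\le r\}\subset(\tau_0,2\tau_0).$$
The sum $\sum_{\tau\in\mathcal T}\Phi_l(\tau)$ lies in $[0,2r(r+1)\tau_0]$. Hence some $l<L$ satisfies
$$\Phi_{l+1}(\tau)-\Phi_l(\tau)\le\frac{2r(r+1)\tau_0}{L}=\frac\eta3\quad\text{for all }\tau\in\mathcal T.\tag{6}$$

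**Step 2: An isolated minimizer.** The function $\Phi_l$ is the minimum of $r+1$ lines with slopes $0,\dots,r$, so it has at most $r$ breakpoints. Choose $\tau\in\mathcal T$ such that $\Phi_l$ is affine on $(\tau-\eta,\tau+\eta)$, say with slope $k^*$.

If $\dim U\ne k^*$, then $\operatorname{cost}_l(U,\cdot)-\Phi_l$ is nonnegative on this interval and has nonzero integer slope. Its value at $\tau$ is therefore at least $\eta$. In particular, a minimizer $U^*$ at $\tau$ has dimension $k^*$.

For any other $U$ of dimension $k^*$, both $U\cap U^*$ and $U+U^*$ have dimension different from $k^*$. The cost is submodular:
$$\operatorname{cost}_l(U\cap U^*,\tau)+\operatorname{cost}_l(U+U^*,\tau)\le\operatorname{cost}_l(U,\tau)+\operatorname{cost}_l(U^*,\tau).$$
It follows that
$$\operatorname{cost}_l(U,\tau)\ge\Phi_l(\tau)+\eta\quad\text{for every }U\ne U^*.\tag{7}$$

**Step 3: The minimizer splits along $c$.** Let $U'$ minimize $\operatorname{cost}_{l+1}(\cdot,\tau)$. By (5)–(7),
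$$\Pr[\alpha_{l+1}\odot U^*=U']\ge2/3.$$
For $j\in c$ and $k\notin c$, this event contains two outcomes $\alpha,\alpha'$ with $\alpha_j/\alpha_k\ne\alpha'_j/\alpha'_k$. Their coordinatewise quotient $\sigma$ has $\sigma_j\ne\sigma_k$ and belongs to the unital algebra
$$\mathcal A=\{\sigma\in\mathbb F^r:\sigma\odot U^*\subseteq U^*\}.$$
Thus $\mathcal A$ contains $(\sigma-\sigma_k\mathbf 1)/(\sigma_j-\sigma_k)$, which is $1$ at $j$ and $0$ at $k$. Multiplying these vectors over $k\notin c$ gives $\pi_j\in\mathcal A$ that is $1$ at $j$ and vanishes outside $c$. Hence $\mathbf 1_c=\mathbf 1-\bigodot_{j\in c}(\mathbf 1-\pi_j)$ belongs to $\mathcal A$.

**Step 4: Comparison of probabilities.** Optimality of $U^*$ gives $\Pr[w_l\notin U^*]\le2r\tau_0$. It also gives $\Pr[w_l\in U^*\setminus H]\ge\tau_0$ for every proper subspace $H$ of $U^*$.

Condition on $\alpha_{l+1},\dots,\alpha_L$, and put $\lambda'=\lambda\odot\alpha_{l+1}\odot\cdots\odot\alpha_L$. If $\lambda'$ does not annihilate $U^*$, then $\langle\lambda,w\rangle\ne0$ with conditional probability at least $\tau_0$. This case therefore has probability at most $p/\tau_0$.

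Otherwise $\lambda'$ annihilates $\mathbf 1_c\odot U^*\subseteq U^*$, so $\langle\lambda,\mathbf 1_c\odot w\rangle\ne0$ with conditional probability at most $2r\tau_0$. The total is at most $p/\tau_0+2r\tau_0$. Take the infimum over $\tau_0>0$. ∎

### B.3 Proof of Proposition 4

We may assume that there are exactly $r$ terms, since decreasing $r$ only strengthens the claim. We may also assume $\emptyset\ne c\ne[r]$.

Generate each $x_i$ by drawing independent $u_i,v_i\sim\mu_i$ and selecting one with a fair coin. By the Chernoff bound, except with probability $r^2e^{-D/16}$, every pair $j\in c$, $k\notin c$ is separated by $(u_i,v_i)$ in at least $D/4\ge r^2L$ modes.

In that case, greedily choose disjoint sets $J_1,\dots,J_L$, each consisting of one separating mode for every such pair. Condition on all the $u_i,v_i$ and on the coins outside these sets. The vectors
$$\alpha_l=\Big(\prod_{i\in J_l}a_{ji}(x_i)\Big)_{j\le r}$$
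are independent and have nonzero entries. Flipping a coin that separates $j$ and $k$ changes $\alpha_{lj}/\alpha_{lk}$, so no value of this ratio has probability above $1/2$.

Absorb the factors from the remaining modes into $\lambda$ and apply Lemma 11. Averaging over the conditioning and using Jensen's inequality proves the proposition. ∎

## C Proof of Proposition 6

If $\Pr[h\ne0]\le\eta$, use the zero function. Otherwise, fix $y$ with $h(y)\ne0$ such that
$$\mathcal E=\{(x,S):h(x)\ne h(x_Sy)h(y_Sx)/h(y)\}$$
has probability at most $\delta'=10^{-6}\eta^5$. Outside $\mathcal E$, the value $h(x)$ is given by a function that factors across the cut $(S,S^c)$. Put $c_0=\eta^3/30000$.

**Step 1: A stable pivot.** Call $o\in\Omega$ *stable* if
$$\Pr_{u\sim\mu}[h(o_{\le k},u_{>k})\ne0]\ge\eta/2\quad\text{for all }0\le k\le N.$$
Stopping at the first violation shows that $\Pr[h(o)\ne0,\ o\text{ not stable}]\le\eta/2$. Thus $o\sim\mu$ is stable with probability at least $\eta/2$. The case $k=N$ shows that stable points have $h(o)\ne0$.

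**Step 2: Control of all prefixes.** Let $m_k(p,S,a)$ be the probability of $\mathcal E$ when the first $k$ coordinates of the point are fixed to $(p_{<k},a)$, the set is fixed to agree with $S$ on $[k-1]$, and everything else is random. Let $\bar m_k(p,S)$ be its average over $a\sim\mu_k$.

Call $(x,o,S)$ *good* if
$$m_k(p,S,x_k),\quad m_k(p,S,o_k),\quad\bar m_k(p,S)\quad\text{are all at most }c_0$$
for every $k$ and every $p\in\{x,o,x_So,o_Sx\}$.

Take a random triple $(x,o,S)$ and fix one of the four choices of $p$. Then $p\sim\mu$ is independent of $S$. Both $\bar m_k(p,S)$ and $m_k(p,S,p_k)$ are nonnegative martingales in $k$ with mean at most $\delta'$. By Doob's inequality, each ever exceeds $c_0$ with probability at most $\delta'/c_0$.

Let $T$ be the first time the second martingale exceeds $c_0$. The event $T\ge k$ is determined by $(p_{<k},S\cap[k-1])$. Given these data, each of $p_k,x_k,o_k$ has law $\mu_k$. Hence
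$$\sum_k\Pr[T\ge k,\ m_k(p,S,x_k)>c_0]=\sum_k\Pr[T=k]\le\delta'/c_0,$$
and the same holds for $o_k$. Summing these four contributions over the four choices of $p$, the triple is bad with probability at most $16\delta'/c_0$. We may therefore fix a stable $o$ with
$$\Pr_{x,S}[(x,o,S)\text{ is bad}]\le\frac{32\delta'}{c_0\eta}\le\eta.$$

**Step 3: An identity for each mode.** Fix a good $(x,o,S)$ and $k\in[N]$. Draw independent $u,v,w\sim\mu$ and a uniform $R\subseteq\{k,\dots,N\}$. With $A=S\cap[k-1]$, consider the three cuts defined by
$$A\cup R,\qquad A\cup(R\triangle\{k\}),\qquad A\cup(R\triangle\{k+1,\dots,N\}).$$
Their common refinement has five parts, some possibly empty: two below $k$, the singleton $\{k\}$, and two above $k$.

Form a grid by choosing $x$ or $o$ on each lower part, one of $x,o,v$ at $k$, and one of $u,v,w$ on each upper part. It has $108$ points. For each point and each cut, the probability of belonging to $\mathcal E$ is one of the quantities bounded in Step 2. So, except with probability $324c_0$, the restriction of $h$ to the grid factors across all three cuts.

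Such a restriction is a product over the five parts. This is clear if it is zero. Otherwise, fix a nonzero grid entry and apply (3) with that entry successively for the three cuts. Consequently,
$$h(x_{\le k},u_{>k})\,h(o_{<k},v_{\ge k})\,h(o_{\le k},w_{>k})=h(o_{\le k},u_{>k})\,h(x_{<k},v_{\ge k})\,h(o_{<k},x_k,w_{>k}).\tag{8}$$

**Step 4: Majority values.** Define the random variables
$$X_k=\frac{h(x_{\le k},u_{>k})}{h(o_{\le k},u_{>k})},\qquad G_k=\frac{h(o_{<k},x_k,w_{>k})}{h(o_{\le k},w_{>k})},$$
each conditioned on a nonzero denominator. Let $\xi_k$ be a most likely value of $X_k$. The law of $G_k$ depends on $x$ only through $x_k$, so we may fix a most likely value $a_k(x_k)$. Note that $\xi_0=1$ and $\xi_N=h(x)/h(o)$.

Condition (8) on $h(o_{\le k},u_{>k})$, $h(o_{<k},v_{\ge k})$ and $h(o_{\le k},w_{>k})$ being nonzero. These events are independent, and by stability their intersection has probability at least $\eta^3/8$. Thus *independent* copies satisfy
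$$\Pr[X_k=X_{k-1}G_k]\ge1-2592c_0/\eta^3>0.9.$$
Two independent variables that agree with probability above $0.9$ each take a common value with probability above $0.9$. Hence $\Pr[X_{k-1}G_k=\xi_k]>0.9$.

If $\xi_k\ne0$, conditioning on either factor shows that the other has a value of probability above $0.9$. These two values must multiply to $\xi_k$. If $\xi_k=0$, one factor vanishes with probability above $1/2$. In both cases $\xi_k=\xi_{k-1}a_k(x_k)$.

It follows that $h(x)=h(o)\prod_ka_k(x_k)$ whenever $(x,o,S)$ is good for some $S$. Such points $x$ have measure at least $1-\eta$. ∎

## D Proof of Proposition 7

Write $f=\sum_jt_j$. For unused indices $j\le r$, take $W_{jb}=0$, so that $h_j^\theta=0$. Apply Lemma 3 at scale $D$, and put $p_i=\mu_i(E_i)$ and $\tau=\gamma/(16r)$.

**Step 1: A good partition.** The collision mass
$$\beta=\sum_b\ \sum_{i<i',\ i,i'\in I_b}p_ip_{i'}$$
has expectation at most $(3rD)^2/(2B)\le\tau^2/100$. So $\beta\le\tau^2$ except with probability $0.01$.

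Next take $j,k$ in different clusters, and abbreviate $d_i=d_i(j,k)$ and $d=d(j,k)>D$. Suppose some block has mass $m=\sum_{i\in I_b}d_i\ge d/2$. The sum of $d_id_{i'}$ over ordered pairs of distinct modes sharing a block is then at least $m^2-m\ge d^2/8$. The expectation of this sum is at most $d^2/B$. Thus, except with probability $8r^2/B\le0.01$,
$$\sum_{i\notin I_b}d_i(j,k)\ge D/2\quad\text{for all }b\text{ and all }j,k\text{ in different clusters.}\tag{9}$$

**Step 2: Access to slices of one cluster.** Let
$$T_b(u)=\Big(\prod_{i\notin I_b}a_{ji}(u_i)\Big)_j,\qquad U_b=\operatorname{span}\{T_b(z^k):k\le q\}.$$
Among $q+1$ vectors in dimension at most $r$, at most $r$ lie outside the span of the others. Exchangeability gives $\mathbb E\Pr_u[T_b(u)\notin U_b]\le r/(q+1)$. So, except with probability $0.01$ over the anchors,
$$\Pr_u[T_b(u)\notin U_b]\le\frac{100rB}{q}\le\frac{\delta^2}{32r^3}\quad\text{for every }b.\tag{10}$$
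From now on, assume $\beta\le\tau^2$, (9) and (10).

Fix a block $b$ and a cluster $c$. Apply Proposition 4, on the modes outside $I_b$, to each vector in a basis of the annihilator of $U_b$. By (4), (9) and (10),
$$\Pr_u[\mathbf 1_c\odot T_b(u)\notin U_b]\le r\Big(\frac{\delta}{2r}+r^2e^{-D/16}\Big)\le\delta.$$
Call $u$ *accessible* if $\mathbf 1_c\odot T_b(u)=\sum_kA_k(u)T_b(z^k)$ for some coefficients $A(u)\in\mathbb F^q$. For such $u$,
$$f_c(x_{I_b}u)=\langle A(u),\phi_b(x)\rangle\quad\text{for every }x.\tag{11}$$

**Step 3: Replacing the factors.** Fix $c$ and write $t_{jb}=\prod_{i\in I_b}a_{ji}$. We construct functions $g_{jb}$ of $x_{I_b}$, one block at a time, such that
$$f_c^{(b)}=\sum_{j\in c}\prod_{b'\le b}g_{jb'}\prod_{b'>b}t_{jb'}\quad\text{satisfies}\quad\operatorname{dist}(f_c^{(b)},f_c)\le3b\delta.\tag{12}$$
This is trivial for $b=0$. At step $b$, define $w(u)\in\mathbb F^r$ by
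$$w(u)_j=\prod_{b'<b}g_{jb'}(u)\prod_{b'>b}t_{jb'}(u)\quad(j\in c),$$
with zeros outside $c$. Consider the loss
$$\ell_x(\alpha)=\Pr_{u\sim\mu}\big[\langle\alpha,w(u)\rangle\ne f_c(x_{I_b}u)\big].$$
The choice $\alpha_j=t_{jb}(x)$ for $j\in c$ has average loss $\operatorname{dist}(f_c^{(b-1)},f_c)$ over $x\sim\mu$.

Draw $u^1,\dots,u^s$ independently from $\mu$ conditioned on accessibility. These points are used only in the proof. Let $W$ have rows $w(u^l)$ and let $A$ have rows $A(u^l)$. Put $g_{jb}(x)=\operatorname{Dec}(W,A\phi_b(x))_j$. By (11), the decoder minimizes the empirical loss for every $x$.

The sets $\{(w,y):\langle\alpha,w\rangle=y\}$ have VC dimension at most $r$, because among $r+1$ consistent linear equations in $r$ unknowns, one follows from the others. By (T1), for each $x$ the expected excess loss under the conditioned distribution is at most $\delta$. Removing the conditioning changes every loss by at most $\delta$. Averaging over $x$, some choice of $u^1,\dots,u^s$ increases the distance by at most $3\delta$. Fixing that choice proves (12).

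Set $(A_{jb},W_{jb})=(A,W)$ for $j\in c$. Doing this for all clusters defines $\theta$, with
$$\operatorname{dist}\Big(f,\sum_jh_j^\theta\Big)\le3rB\delta=\gamma/2.$$

**Step 4: The new terms are nearly products.** Let $j\in c$. By (1) and (11), the vector $A_{jb}\phi_b(x)$ is the scalar $\prod_{i\in I_b}P_{ci}(x_i)$ times a function of $e(x)_{I_b}$. Homogeneity (2) therefore gives
$$h_j^\theta(x)=P_c(x)\prod_b\rho_b\big(e(x)_{I_b}\big)$$
for some functions $\rho_b$. Call a block *null* if $\rho_b(*,\dots,*)=0$.

First suppose that some null block has $p_i\le\tau$ for all of its modes. Its mass $m=\sum_{i\in I_b}p_i$ satisfies $m^2\le\tau m+2\beta\le\tau m+2\tau^2$, so $m\le2\tau$. Then $h_j^\theta$ is within $2\tau$ of zero.

Otherwise, each null block has a mode $i_b$ with $p_{i_b}>\tau$. The remaining modes of all null blocks have total mass at most $\beta/\tau\le\tau$. Outside an event of probability at most $\tau+\beta\le2\tau$, none of these remaining modes is exceptional and no block has two exceptional coordinates.

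On this good event, the factor of a null block agrees with a fixed function of $x_{i_b}$. The factor of any other block agrees with
$$\rho_b(*,\dots,*)\prod_{i\in I_b}\frac{\rho_b(*,\dots,*,e(x)_i,*,\dots,*)}{\rho_b(*,\dots,*)}.$$
Hence $h_j^\theta$ is within $2\tau=\gamma/(8r)$ of a product function. ∎

## E Proofs of Lemma 8 and Theorem 5

### E.1 Proof of Lemma 8

Fix a triple. Evaluating all candidate terms at its four points takes $4rB$ decoder calls, each with at most $(4s)^r$ pairs $(R,J)$. The inputs to each call are linear in $\theta$. By Cramer's rule, each coordinate of a candidate is a ratio of polynomials in $\theta$ of degree at most $r$.

Consider the following polynomials, with denominators cleared:

- all square minors of the matrices $W_{jb}$;
- the residual of each of the $s$ equations, for each candidate in each call;
- the $r+1$ verification identities, for each of the at most $(4s)^{4r^2B}$ ways to select one pair per call.

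The zero pattern of the first two groups determines the selected pairs. The third group then determines whether $\theta$ fails. There are $K=\exp(O(r^2B\log s))$ polynomials, of degree at most $\Delta=4r^2B$.

If $v$ triples are shattered, (T2) gives $2^v\le(vK\Delta+1)^n$. Hence $v=O(n\log(nK\Delta))=O(nr^2B\log n)$. ∎

### E.2 Proof of Theorem 5

The query bound follows from Section 4.1. The triples are independent of the partition and anchors. By Lemma 8, (T1) and Markov's inequality, with probability at least $0.99$ the empirical and true failure rates differ by at most $\gamma$, simultaneously for all $\theta$.

On this event, any returned $\theta$ has true failure rate at most $3\gamma\le10^{-6}(\varepsilon/2r)^6$. Proposition 6 supplies product functions $\tilde t_j$ within $\varepsilon/(2r)$ of $h_j^\theta$. Their sum is within $3\gamma+\varepsilon/2\le\varepsilon$ of $f$. This proves part 2.

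For part 1, take a sum of $r$ product functions within $1/(100Q)$ of $f$. Delete the terms whose support has measure below $e^{-D}$. By (4), the resulting $f'$ is within $2/(100Q)$ of $f$. Each query has law $\mu$, so the algorithm receives identical answers on $f$ and $f'$ except with probability $0.02$.

Apply Proposition 7 to $f'$. Each of the four points in (3) has law $\mu$, so the resulting $\theta$ has true failure rate at most
$$\frac\gamma2+4r\cdot\frac{\gamma}{8r}=\gamma.$$
Its empirical rate is at most $2\gamma$ except with probability $0.01$. The algorithm therefore rejects $f$ with probability at most $0.02+0.03+0.01<0.1$. ∎

## F Proof of Theorem 9

**Step 1: Formats.** A *format* is a class of tensors of the form
$$x\mapsto P\big((g_T(x_T))_{T\subseteq[N]}\big),$$
where $P$ is a fixed polynomial and the $g_T$ are arbitrary vector-valued functions. The function $g_\emptyset$ is a constant vector.

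The CP, Tucker and tensor-train classes are formats through their usual factorizations, with the Tucker core stored in $g_\emptyset$. The partition and slice classes are unions of at most $(r+1)^{2^N}$ formats, according to how many terms use each cut. In every case, the degree and the number of variables of $P$ are at most $(2r)^{O_N(1)}$.

It suffices to treat one format. Indeed, we can take the median of $O(2^N\log(2r))$ runs for each format and return the smallest estimate. We identify $\mathbb C$ with $\mathbb R^2$. We encode a finite field by distinct real numbers, and take the initial predicate below to be false on invalid encodings.

**Step 2: Schemes.** For independent anchors $Z=(z^1,\dots,z^q)$ drawn from $\mu$, let $Y_Z(x)$ be the array of $(q+1)^N$ values of $f$ obtained by choosing one of $x_i,z_i^1,\dots,z_i^q$ in each mode.

A *scheme* consists of a number $q$, a nonempty downward-closed family $\mathcal S$ of subsets of $[N]$, and a predicate $\Psi$. Its value is
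$$\operatorname{val}(Z)=\max_{(g_T)_{T\in\mathcal S}}\ \Pr_x\Big[\Psi\big(Y_Z(x),(g_T(x_T))_{T\in\mathcal S}\big)\Big].$$
Initially $q=0$, the family contains all subsets, and $\Psi$ states that $f(x)$ equals $P$. The value is one minus the required distance, and the complexity is at most $(2r)^{O_{N,\mathbb F}(1)}$.

Put $\zeta=\varepsilon/(100\cdot2^N)$. Given a scheme of complexity $\kappa$ with a maximal set $S\ne\emptyset$ in $\mathcal S$, we construct a scheme on $\mathcal S\setminus\{S\}$ of complexity $(\kappa/\zeta)^{O(N)}$ such that
$$\operatorname{val}'\le\operatorname{val}\ \text{ always},\qquad\mathbb E[\operatorname{val}'\mid Z]\ge\operatorname{val}-\zeta.\tag{13}$$

**Step 3: Eliminating one function.** Add $s=O(\kappa^2/\zeta^2)$ anchors $u^1,\dots,u^s$. For each $T\in\mathcal S\setminus\{S\}$ and $l\le s$, introduce an unknown function $g_{T,l}$ of $x_{T\cap S}$, with the same output dimension as $g_T$. Maximality of $S$ gives $T\cap S\in\mathcal S\setminus\{S\}$. We can therefore store $g_{T,l}$ as extra coordinates of the unknown indexed by $T\cap S$.

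For a proposed value $a$ of $g_S(x_S)$, define
$$\operatorname{score}_x(a)=\#\Big\{l\le s:\Psi\big(Y_Z(x_Su^l),a,(g_{T,l}(x_{T\cap S}))_{T\ne S}\big)\Big\}.$$
Each $Y_Z(x_Su^l)$ is a subarray of the array for the enlarged anchor set. The score depends on $x$ only through $x_S$. Let $\hat a$ be the canonical point, defined in Step 4, of the set of maximizers. The new predicate is
$$\Psi\big(Y_Z(x),\hat a,(g_T(x_T))_{T\ne S}\big).$$

For any choice of the new unknowns, $\hat a$ is a function of $x_S$ and so is an admissible $g_S$. This proves the first part of (13).

For the second part, take optimal functions for the old scheme and set $g_{T,l}(x_{T\cap S})=g_T((x_Su^l)_T)$. For each $x_S$, the point $\hat a$ then maximizes the empirical success rate over $s$ independent completions of $x_S$. By (T3), the class indexed by $a$ has VC dimension $O(\kappa^2)$. By (T1), the expected loss relative to $g_S(x_S)$ is at most $\zeta$ for a suitable constant in $s$. Averaging over $x_S$ proves (13).

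**Step 4: Complexity of the new predicate.** We use the standard definable choice rule (van den Dries 1998, Chapter 6). From a nonempty finite union of points and intervals in $\mathbb R$, choose the least element if one exists. Otherwise, let $(\ell,u)$ be the interior of the leftmost component. Choose $(\ell+u)/2$, $u-1$, $\ell+1$ or $0$, according as both endpoints, only $u$, only $\ell$, or neither is finite. This rule is expressed by a fixed first-order formula in the membership predicate of the set.

The *canonical point* of a nonempty semialgebraic set $\mathcal M\subseteq\mathbb R^k$ is the unique $a$ such that, for each $i$, the coordinate $a_i$ is chosen by this rule from
$$\{t:\exists a'_{>i}\ \ (a_{<i},t,a'_{>i})\in\mathcal M\}.$$
Membership in our set of maximizers requires one universal quantifier block. Being its canonical point is thus a conjunction of at most $\kappa$ formulas, each with a bounded number of blocks. After renaming bound variables, corresponding blocks can be merged.

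The new predicate therefore has a bounded number of quantifier blocks, $(\kappa s)^{O(N)}$ variables and $(\kappa s)^{O(1)}$ occurrences of $\Psi$. By (T4), its complexity is $(\kappa/\zeta)^{O(N)}$.

**Step 5: Estimation.** After $2^N-1$ eliminations, only $g_\emptyset$ remains, and the complexity is $\kappa^*=(r/\varepsilon)^{O_{N,\mathbb F}(1)}$. By (13) and Markov's inequality, the final value is within $\varepsilon/2$ of the initial value with probability at least $0.98$.

Draw $O((\kappa^*)^2/\varepsilon^2)$ fresh points $x$, query their arrays, and maximize the empirical success rate over $g_\emptyset$. By (T1) and (T3), this estimates the final value within $\varepsilon/2$ with probability at least $0.98$. Each array costs at most $\kappa^*$ queries, and all queries are nonadaptive. ∎

## G Proof of Theorem 10

Identify each $\Omega_i$ with $\mathbb F_2^2$ and write $x_i=(u_i,v_i)$. Consider $f=(-1)^\psi$, where $\psi$ is a quadratic form over $\mathbb F_2$.

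Suppose the bilinear part of $\psi$ across a cut has rank $k$. Up to row and column signs, the flattening is the $2^k\times2^k$ Walsh–Hadamard matrix with its rows and columns uniformly repeated. It has rank $2^k$, since $\operatorname{char}\mathbb F\ne2$. For each $k'\le k$, it can be tiled by invertible $2^{k'}\times2^{k'}$ submatrices. Its distance from every matrix of rank below $2^{k'}$ is therefore at least $4^{-k'}$.

Give Alice $a\in\{0,1\}^m$ and Bob $b\in\{0,1\}^m$.

**Tucker and tensor-train rank.** Take $m=\lfloor N/2\rfloor$ and
$$\psi=\sum_{i\le m}\big(a_iu_{2i-1}u_{2i}+b_iv_{2i-1}v_{2i}\big).$$
If $a$ and $b$ are disjoint, every singleton or prefix cut has $k\le1$, so both ranks are at most $2$. If $a_i=b_i=1$, the cuts at $\{2i-1\}$ and $\{1,\dots,2i-1\}$ have $k=2$. Then $f$ is at distance at least $1/16$ from both classes.

**Slice and partition rank.** Take $m=N-1$ and
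$$\psi=u_N\sum_{i\le m}\big((1-a_i)u_i+(1-b_i)v_i\big).$$
If $a_i=b_i=1$, then $f$ does not depend on $x_i$, so both ranks are $1$. If $a$ and $b$ are disjoint, every nontrivial cut separates some $i$ from $N$ and has $k\ge1$. Then $f$ is at distance at least $1/4$ from both classes.

In each construction, $\psi$ is the sum of a form known to Alice and a form known to Bob. With shared randomness, they can simulate any query using two bits of communication. A tester thus decides disjointness, and (T5) gives the bound $\Omega(N)$. ∎
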